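# A short proof of the superquadratic convergence of a Hummel–Seebeck type method

Claude

*Autonomous unpublished manuscript*

**Una demostración breve de la convergencia supercuadrática de un método tipo Hummel–Seebeck**

**Abstract.** Consider an inclusion $0\in f(x)+F(x)$ in Banach spaces, where $F$ has closed graph, $\nabla^2f$ is $\alpha$-Hölder near a solution $x^*$, and $(f+F)^{-1}$ is pseudo-Lipschitz around $(0,x^*)$. Jean-Alexis and Pietrus showed that, from every starting point near $x^*$, a Hummel–Seebeck type method admits a sequence of iterates converging with order $\alpha+2$. We derive their theorem, with a smaller constant, from one derivative estimate and a geometric series. No inverse function, perturbation or fixed-point theorem is invoked.

*Key words and phrases.* Variational inclusions, Aubin property, trapezoidal rule, order of convergence.

*2020 Mathematics Subject Classification.* 47H04, 49J53, 65K10.

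**Resumen.** Sea $0\in f(x)+F(x)$ una inclusión en espacios de Banach, donde $F$ tiene gráfica cerrada, $\nabla^2f$ es $\alpha$-Hölder cerca de una solución $x^*$ y $(f+F)^{-1}$ es pseudo-Lipschitz alrededor de $(0,x^*)$. Jean-Alexis y Pietrus probaron que, desde cada punto inicial cercano a $x^*$, un método tipo Hummel–Seebeck admite una sucesión que converge con orden $\alpha+2$. Deducimos su teorema, con una constante menor, de una sola estimación de una derivada y una serie geométrica.

*Palabras y frases clave.* Inclusiones variacionales, propiedad de Aubin, regla del trapecio, orden de convergencia.

## 1. Introduction

The implicit scheme

$$0\in f(x_k)+\frac12\big(\nabla f(x_k)+\nabla f(x_{k+1})\big)(x_{k+1}-x_k)+F(x_{k+1}),\tag{1}$$

modelled on an expansion of Hummel and Seebeck [7], approximates a solution $x^*$ of the variational inclusion

$$0\in f(x)+F(x).\tag{2}$$

In all that follows, $X$ and $Y$ are Banach spaces, $f:X\to Y$ is a function, and $F:X\to2^Y$ has closed graph. Jean-Alexis [8] obtained local cubic convergence when $\nabla^2f$ is Lipschitz and $(f+F)^{-1}$ is pseudo-Lipschitz around $(0,x^*)$, and stability was studied in [5]. Jean-Alexis and Pietrus [9, Theorem 2.1] then obtained the order $\alpha+2$ when the Lipschitz condition is weakened to

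$$\|\nabla^2f(x)-\nabla^2f(x')\|\le K\|x-x'\|^\alpha\qquad(x,x'\in\Omega),\tag{3}$$

where $K>0$, $\alpha\in(0,1]$ and $\Omega$ is an open neighborhood of $x^*$. Related results concern multipoint schemes [2], semistable solutions in finite dimensions [1], and a Halley type method [13].

The proof in [9] first transfers the pseudo-Lipschitz property to an auxiliary mapping, by the inverse function theorem of Dontchev and Hager [3]. It then makes three separate Taylor estimates in order to apply a set-valued fixed-point theorem, also from [3].

The purpose of this note is to give a direct proof. We write a step of (1) from a point $u$ as $x\in(f+F)^{-1}(E_u(x))$, where $E_u$ is the error of the trapezoidal rule. Since $E_u(u)=0$, *successive approximations started at $u$ may take $x^*$ itself as their next term*. This first move has length $d=\|u-x^*\|$, and the contraction ratio is $O(d^{\alpha+1})$. All the later moves therefore add up to $O(d^{\alpha+2})$. Thus one Lipschitz estimate gives both the existence of the next iterate and the order of convergence, and no auxiliary mapping is needed.

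The ingredients are classical. The successive approximations, which we carry out in full, are those of Lyusternik [11], Graves [6] and Nadler [12], and they also underlie [3]. Newton type methods are analysed through regularity of $f+F$ itself in [4, 10]. Differentiating a quadrature error with respect to an endpoint is a familiar device of calculus. Our contribution is to combine these with the starting pair $u,x^*$, which we have not seen done for (1).

We write $\mathbb B_r(x)$ for the closed ball of center $x$ and radius $r$, and $\operatorname{dist}(x,A)=\inf_{x'\in A}\|x-x'\|$, with $\operatorname{dist}(x,\emptyset)=+\infty$. Put

$$S(y)=(f+F)^{-1}(y)=\{x\in X\mid y\in f(x)+F(x)\}.$$

For $M>0$, the mapping $S$ is *$M$-pseudo-Lipschitz* around $(0,x^*)$ if there are $a,b>0$ such that

$$\operatorname{dist}(z,S(y'))\le M\|y-y'\|\quad\text{for all }y,y'\in\mathbb B_b(0),\ z\in S(y)\cap\mathbb B_a(x^*).\tag{4}$$

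It is *pseudo-Lipschitz* there if this holds for some $M$.

## 2. Main result

**Theorem 2.1.** *Let $X,Y$ be Banach spaces, let $F$ have closed graph, and let $x^*$ solve (2). Assume that $f$ is twice Fréchet differentiable and satisfies (3) on an open neighborhood $\Omega$ of $x^*$, and that $(f+F)^{-1}$ is $M$-pseudo-Lipschitz around $(0,x^*)$. Then for each*

$$c>\frac{MK}{2(\alpha+1)}$$

*there is $\delta>0$ such that every $x_0\in\mathbb B_\delta(x^*)$ starts a sequence $(x_k)$ that satisfies (1), converges to $x^*$, and obeys*

$$\|x_{k+1}-x^*\|\le c\,\|x_k-x^*\|^{\alpha+2}\qquad(k\ge0).\tag{5}$$

This contains [9, Theorem 2.1], which asserts the same conclusion for some $M>0$ and every $c>\frac{MK}{2(\alpha+1)}\cdot\frac{\alpha+4}{\alpha+2}$.

Set $\kappa=\frac{K}{2(\alpha+1)}$ and, for $u,x\in\Omega$,

$$E_u(x)=f(x)-f(u)-\frac12\big(\nabla f(u)+\nabla f(x)\big)(x-u).$$

Then $E_u(u)=0$, and (1) says exactly that $x_{k+1}\in S(E_{x_k}(x_{k+1}))$. The Hölder condition enters through a single lemma.

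**Lemma 2.2.** *If (3) holds and $\mathbb B_R(u)\subset\Omega$, then $E_u$ is Lipschitz on $\mathbb B_R(u)$ with constant $\kappa R^{\alpha+1}$.*

*Proof of Lemma 2.2.* Let $x\in\mathbb B_R(u)$. By the product rule and the symmetry of $\nabla^2f(x)$,

$$\begin{aligned}\nabla E_u(x)&=\frac12\Big(\nabla f(x)-\nabla f(u)-\nabla^2f(x)(x-u)\Big)\\&=\frac12\int_0^1\Big(\nabla^2f\big(x+t(u-x)\big)-\nabla^2f(x)\Big)(x-u)\,dt.\end{aligned}$$

By (3), this has norm at most $\frac K2R^{\alpha+1}\int_0^1t^\alpha\,dt=\kappa R^{\alpha+1}$. The mean value inequality gives the result. ∎

*Proof of Theorem 2.1.* Take $a,b$ as in (4), decreasing $a$ so that $\mathbb B_a(x^*)\subset\Omega$. Since $M\kappa<c$, we can fix $\delta>0$ so small that

$$\delta\le\min\{a/3,\,Mb\},\qquad c\delta^{\alpha+1}\le\tfrac12,\qquad M\kappa\,(1+c\delta^{\alpha+1})^{\alpha+2}<c.\tag{6}$$

It suffices to find, for each $u\in\mathbb B_\delta(x^*)$, a point $v$ with

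$$v\in S(E_u(v)),\qquad\|v-x^*\|\le c\,\|u-x^*\|^{\alpha+2}.\tag{7}$$

Indeed, (6) then gives $\|v-x^*\|\le\frac12\|u-x^*\|$, so the step from $x_k=u$ to $x_{k+1}=v$ can be repeated indefinitely, and $x_k\to x^*$.

If $u=x^*$, take $v=x^*$. Otherwise put

$$d=\|u-x^*\|,\qquad r=cd^{\alpha+2},\qquad R=d+r,\qquad q=r/R\in(0,1),$$

so that $\sum_{n\ge0}q^nd=R$ and $\sum_{n\ge1}q^nd=r$. As $r\le d\le\delta$, the ball $B=\mathbb B_R(u)$ lies in $\mathbb B_a(x^*)$. By Lemma 2.2, $E_u$ has the Lipschitz constant $L=\kappa R^{\alpha+1}$ on $B$, and by (6),

$$MLR=M\kappa\,(1+cd^{\alpha+1})^{\alpha+2}\,d^{\alpha+2}<r.\tag{8}$$

Hence $ML<q$. Also, since $E_u(u)=0$, we have $\|E_u(x)\|\le LR<r/M\le b$ for $x\in B$.

Starting from $z_0=u$ and $z_1=x^*$, we construct points with

$$z_{n+1}\in S(E_u(z_n)),\qquad\|z_{n+1}-z_n\|\le q^nd.\tag{9}$$

For $n=0$ this holds because $x^*\in S(0)$. Let $n\ge1$, and suppose that (9) holds for all smaller indices. Summing the increments shows that $z_{n-1},z_n\in B$. So (4) applies with $z=z_n$, $y=E_u(z_{n-1})$ and $y'=E_u(z_n)$, and gives

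$$\operatorname{dist}\big(z_n,S(E_u(z_n))\big)\le ML\,q^{n-1}d<q^nd.$$

We can therefore choose $z_{n+1}$ satisfying (9).

By (9), the sequence $(z_n)$ is Cauchy, and its limit $v\in B$ satisfies

$$\|v-x^*\|=\|v-z_1\|\le\sum_{n\ge1}q^nd=r.$$

Finally, $E_u(z_n)-f(z_{n+1})\in F(z_{n+1})$ for every $n$. Since $E_u$ and $f$ are continuous on $B$ and $F$ has closed graph, $E_u(v)-f(v)\in F(v)$. This proves (7), and with it the theorem. ∎

**Remark 2.3.** The statement in [9] leaves $M$ unspecified, but its proof takes for $M$ a pseudo-Lipschitz constant of $P^{-1}$ around $(0,x^*)$, where $P=f-E_{x^*}+F$. Theorem 2.1 also holds with that choice of $M$.

To see this, replace $S$ by $P^{-1}$ and $E_u$ by $Z=E_u-E_{x^*}$. The inclusion $v\in P^{-1}(Z(v))$ is equivalent to the one in (7). By Lemma 2.2, $Z$ has the Lipschitz constant $L'=\kappa(R^{\alpha+1}+r^{\alpha+1})$ on $\mathbb B_r(x^*)\subset B$, and $\|Z(x^*)\|=\|E_u(x^*)\|\le L'd$. Since $ML'R/r\to M\kappa/c<1$ as $d\to0$, a smaller $\delta$ ensures $ML'R<r$ in place of (8). In particular $\|Z\|\le L'R\le b$ on $\mathbb B_r(x^*)$. Begin at $z_1=x^*\in P^{-1}(0)$, where

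$$\operatorname{dist}\big(z_1,P^{-1}(Z(z_1))\big)\le ML'd<qd.$$

The construction (9) for $n\ge1$ and the passage to the limit then proceed as before, inside $\mathbb B_r(x^*)$.
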